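\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Tensor Products and Tensor Powers of Norm Retrieval Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether norm retrieval passes from two frames to their tensor product when neither frame is Parseval. It does not: we give a counterexample with both factors in dimension $15$, over the real and over the complex numbers. More generally, for every $k$ we construct a frame, arbitrarily close to Parseval, whose $j$-th tensor power does norm retrieval exactly when $j\le k$. We also determine the continuous frames of a finite dimensional space whose tensor product with every norm retrieval frame does norm retrieval.
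\end{abstract}

\maketitle

\section{Introduction}

Frames go back to Duffin and Schaeffer \cite{DS}, and frames indexed by a measure space to Ali, Antoine and Gazeau \cite{AAG}. Balan, Casazza and Edidin \cite{BCE} began the study of frames for which the magnitudes of the coefficients determine a vector up to a unimodular factor. Norm retrieval, introduced by Bahmanpour, Cahill, Casazza, Jasper and Woodland \cite{BCCJW}, asks only that these magnitudes determine the norm. Characterizations in the real case were given in \cite{HF,CGJT}; see \cite{TH} for recent work.

Farshchian, Kamyabi-Gol, Arabyani-Neyshaburi and Esmaeelzadeh \cite{FKAE} studied both properties for tensor products of continuous frames. Extending a discrete result cited there, they showed that $F\otimes G$ does phase retrieval if and only if $F$ and $G$ do. Their abstract announces an equivalence for norm retrieval as well. What they prove is that norm retrieval passes from the product to the factors, and that it passes back when one factor is Parseval. This leaves the question whether the Parseval hypothesis can be removed and, if it cannot, what should replace it. We know of no earlier treatment of this question.

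This paper answers both parts. We call a frame universal if its tensor product with every norm retrieval frame does norm retrieval. In finite dimensions, a frame is universal exactly when the identity is a sum of rank one operators that respect its phaseless measurements (Theorem \ref{thm:univ}). Not every norm retrieval frame is universal: a quadrangulated M\"obius band gives two norm retrieval frames in dimension $15$ whose product fails norm retrieval (Theorem \ref{thm:mobius}). Our main result is that the failure can be postponed to any prescribed tensor power. For every $k$ there is a finite frame $F$ such that $F^{\otimes k}$ does norm retrieval and $F^{\otimes(k+1)}$ does not (Theorem \ref{thm:main}). The frame bounds can be taken arbitrarily close to $1$, so the Parseval hypothesis in \cite{FKAE} cannot even be relaxed to an approximate one. All results hold over both fields.

The closest earlier work outside frame theory concerns transitive spaces of matrices. Davidson, Marcoux and Radjavi \cite{DMR} showed that tensor products need not preserve transitivity. In quantum information this appears as superactivation of zero-error capacity \cite{CCH}, and Shirokov \cite{Sh} found channels whose quantum zero-error capacity shows up only after many uses. We borrow two devices from this literature: the rank estimate for partial traces in \cite[Theorem 3.2]{DMR}, and testing a product on the tensor $\sum e_i\otimes e_i$. The counterexamples for transitivity do not transfer to frames. The measurement operators of a frame have rank one, and transitivity \emph{is} preserved when one factor is spanned by rank one operators \cite[Corollary 3.4]{DMR}. Our examples come instead from the first homology of complexes built from squares.

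Section 2 fixes notation. Section 3 characterizes universal frames. Section 4 builds frames from sets of rank one matrices and gives the example in dimension $15$. Section 5 treats tensor powers.

\section{Continuous Frames}

Hilbert spaces are nonzero and separable over $\F\in\{\R,\mathbb C\}$, inner products are linear in the first variable, and measures are $\sigma$-finite. A weakly measurable map $F:\Omega\to H$ is a continuous frame if there are $0<A\le B<\infty$ with
\[
A\|u\|^2\le\int_\Omega|\ip{u}{F(x)}|^2\,d\mu(x)\le B\|u\|^2,\qquad u\in H.
\]
We write $S_F$ for its frame operator. Finite frames correspond to counting measure on a finite set. Two vectors $u,v$ \emph{have the same magnitudes} if $|\ip u{F(x)}|=|\ip v{F(x)}|$ almost everywhere. The frame \emph{does norm retrieval} if this implies $\|u\|=\|v\|$.

It is convenient to polarize. Write $a\perp_F b$ if
\[
\re\big(\ip a{F(x)}\overline{\ip b{F(x)}}\big)=0\quad\text{for almost all }x,
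\]
that is, if $a+b$ and $a-b$ have the same magnitudes. Put
\[
Q(F)=\{T\in\mathcal B(H):\ \re\ip{Ta}{b}=0\text{ whenever }a\perp_F b\}.
\]
This is a real linear space containing $S_F$, and $F$ does norm retrieval if and only if $I\in Q(F)$. If $P$ is positive and invertible, then $\ip{P^{1/2}u}{P^{-1/2}F(x)}=\ip u{F(x)}$. Hence
\begin{equation}\label{eq:P}
P^{-1/2}F\text{ does norm retrieval}\iff P\in Q(F).
\end{equation}

Let $F$ and $G$ be continuous frames for $H$ and $K$. Their tensor product $(x,y)\mapsto F(x)\otimes G(y)$ is a continuous frame for $H\otimes K$, and the frame bounds multiply \cite{BT}. Their direct sum $F\oplus G$ is the frame for $H\oplus K$ formed by the vectors $(F(x),0)$ and $(0,G(y))$, indexed by the disjoint union of the measure spaces. Tensor products distribute over direct sums. Part (b) of the next lemma is noted in \cite{FKAE}.

\begin{lemma}\label{lem:basic}
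\begin{itemize}
\item[(a)] $F\oplus G$ does norm retrieval if and only if $F$ and $G$ do.
\item[(b)] If $F\otimes G$ does norm retrieval, then so do $F$ and $G$.
\end{itemize}
\end{lemma}

\begin{proof}
Two vectors of $H\oplus K$ have the same magnitudes exactly when their components do, which gives (a). If $u,v\in H$ have the same magnitudes and $w\in K$ is a unit vector, then $u\otimes w$ and $v\otimes w$ have the same magnitudes. This and symmetry give (b).
\end{proof}

\section{Universal Frames}

In this section we find the exact replacement for the Parseval hypothesis when one factor is finite dimensional.

\begin{definition}
A continuous frame $F$ is \emph{universal} if $F\otimes G$ does norm retrieval for every norm retrieval continuous frame $G$ of every Hilbert space over $\F$.
\end{definition}

For $u\in H\otimes K$, $h\in H$ and $k\in K$, define the slices $u_h\in K$ and $u^k\in H$ by
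\[
\ip{u_h}{k}=\ip u{h\otimes k}=\ip{u^k}h .
\]

\begin{theorem}\label{thm:univ}
Let $F$ be a continuous frame for $H=\F^n$. The following are equivalent:
\begin{itemize}
\item[(a)] $F$ is universal.
\item[(b)] $F\otimes G$ does norm retrieval for every finite norm retrieval frame $G$ of $\F^{2n}$.
\item[(c)] The identity is a sum of rank one operators that belong to $Q(F)$.
\end{itemize}
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$ is clear.

$(c)\Rightarrow(a)$ Let $G$ do norm retrieval and let $u\perp_{F\otimes G}v$. By Fubini's theorem, $u^{G(y)}\perp_F v^{G(y)}$ for almost all $y$. If $R=\ip{\cdot}{\psi}\varphi\in Q(F)$, then for these $y$
\[
0=\re\ip{Ru^{G(y)}}{v^{G(y)}}=\re\big(\ip{u_\psi}{G(y)}\overline{\ip{v_\varphi}{G(y)}}\big).
\]
Thus $u_\psi\perp_G v_\varphi$, and so $\re\ip{(R\otimes I)u}{v}=\re\ip{u_\psi}{v_\varphi}=0$. Summing over the operators in (c) gives $\re\ip uv=0$.

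$(b)\Rightarrow(c)$ Suppose that (c) fails. Then $I$ is outside the real span of the rank one elements of $Q(F)$. So there is a matrix $M$ over $\F$ with $\re\tr M\ne0$ and $\re\tr(MR)=0$ for all $R\in Q(F)$ of rank at most one.

Let $Z=\{(\bar a,\bar b):a\perp_F b\}\subseteq\F^{2n}$. Choose a finite set $G\subseteq Z$, invariant under a change of sign of the second component, such that the matrices $gg^*$ with $g\in G$ have the same real span as those with $g\in Z$. Since $Z$ contains $\F^n\oplus0$ and $0\oplus\F^n$, the set $G$ is a frame. By the invariance, $S_G$ is block diagonal.

We claim that the self-adjoint matrix
\[
J=\begin{pmatrix}0&\overline M\\ M^T&0\end{pmatrix}
\]
belongs to $Q(G)$. Let $p=(p_1,p_2)$ and $q=(q_1,q_2)$ satisfy $p\perp_G q$. By the choice of $G$,
\begin{equation}\label{eq:pq}
\re\big((p_1^Ta+p_2^Tb)\overline{(q_1^Ta+q_2^Tb)}\big)=0\quad\text{whenever }a\perp_F b.
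\end{equation}
The case $b=0$ shows that $p_1$ and $q_1$ are linearly dependent, since otherwise we could arrange $p_1^Ta=q_1^Ta=1$. Hence $R=\bar q_2p_1^T+\bar p_2q_1^T$ has rank at most one. Subtracting from \eqref{eq:pq} its instances for $(a,0)$ and $(0,b)$ gives $\re\ip{Ra}b=0$. So $R\in Q(F)$, and $\re\ip{Jp}q=\re\tr(MR)=0$. This proves the claim.

For small $\varepsilon>0$ the matrix $P=S_G+\varepsilon J$ is positive definite, and $P^{-1/2}G$ does norm retrieval by \eqref{eq:P}. Put $u=\sum_ie_i\otimes(e_i,0)$ and $v=\sum_ie_i\otimes(0,e_i)$. For $g=(\bar a,\bar b)\in G$ we have
\[
\ip u{F(x)\otimes g}=\ip a{F(x)},\qquad \ip v{F(x)\otimes g}=\ip b{F(x)}.
\]
Therefore $u\perp_{F\otimes G}v$, whereas $\re\ip{(I\otimes P)u}v=\varepsilon\re\tr M\ne0$. By \eqref{eq:P}, the frame $F\otimes P^{-1/2}G$ fails norm retrieval, so (b) fails.
\end{proof}

\begin{remark}
Over $\mathbb C$ we always have $a\perp_F ia$, so every element of $Q(F)$ is self-adjoint. Condition (c) then says that $\|u\|^2=\sum_j\pm|\ip u{\varphi_j}|^2$, where each number $|\ip u{\varphi_j}|$ is determined by the magnitudes of $u$. Thus a signed Parseval identity is necessary as well as sufficient, once we allow all measurements that $F$ determines. Over either field, phase retrieval frames satisfy (c), since for them $Q(F)$ contains all self-adjoint operators.
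\end{remark}

\section{Frames from Rank One Matrices}

We now translate the problem into one about ranks. For matrices of equal size write $X\bullet Y=\sum_{i,j}X_{ij}Y_{ij}$, and say that $X$ \emph{annihilates} a set $\mathcal E$ if $X\bullet E=0$ for all $E\in\mathcal E$.

\begin{definition}
A \emph{system} $\sigma=(\mathcal E,Y)$ consists of a finite set $\mathcal E$ of real $m\times n$ matrices of rank one and a nonzero real $m\times n$ matrix $Y$. Its \emph{depth} $d(\sigma)$ is the least rank of a complex matrix $X$ that annihilates $\mathcal E$ and has $X\bullet Y\neq0$. If there is no such matrix, then $d(\sigma)=\infty$.
\end{definition}

Fix a real factorization $E=ab^T$ of each $E\in\mathcal E$. Let $G_\sigma$ be the frame for $\F^m\oplus\F^n$ formed by the standard basis and the vectors
\[
(e_i+\zeta e_j,0)\quad(i<j),\qquad (a,\zeta b)\quad(ab^T\in\mathcal E),
\]
where $\zeta$ runs over the solutions of $\zeta^4=1$ in $\F$. Its frame operator is block diagonal. Put
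\[
\widehat Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad P_\sigma=S_{G_\sigma}+\varepsilon\widehat Y,\qquad F_\sigma=P_\sigma^{-1/2}G_\sigma ,
\]
where $\varepsilon>0$ is small enough for $P_\sigma$ to be positive definite. The optimal frame bounds of $F_\sigma$ tend to $1$ as $\varepsilon\to0$.

\begin{lemma}\label{lem:depth}
Let $X$ be a self-adjoint matrix over $\F$ with $g^*Xg=0$ for all $g\in G_\sigma$. If $\rank X<2d(\sigma)$, then $\tr(X\widehat Y)=0$.
\end{lemma}

\begin{proof}
Write $X$ in blocks. The vectors $(e_i,0)$ and $(e_i+\zeta e_j,0)$ force $X_{11}=0$. The vectors $(a,\zeta b)$ force $a^TX_{12}b=0$, so $X_{12}$ annihilates $\mathcal E$. Since $X_{11}=0$, we have $\rank X\ge2\rank X_{12}$. Hence $\rank X_{12}<d(\sigma)$, and $\tr(X\widehat Y)=2\re(X_{12}\bullet Y)=0$.
\end{proof}

The next proposition gives one criterion for success and one for failure. With $k=1$, part (a) says that $F_\sigma$ does norm retrieval if $d(\sigma)\ge2$.

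\begin{proposition}\label{prop:crit}
Let $\sigma_j=(\mathcal E_j,Y_j)$, $1\le j\le k$, be systems, and let $F=F_{\sigma_1}\otimes\dots\otimes F_{\sigma_k}$.
\begin{itemize}
\item[(a)] If $d(\sigma_j)>\prod_{i<j}(2\rank Y_i)$ for every $j$, then $F$ does norm retrieval.
\item[(b)] Suppose that $Y_k$ has the same size as $Y_1\otimes\dots\otimes Y_{k-1}$, that
\[
(E_1\otimes\dots\otimes E_{k-1})\bullet E_k=0\quad\text{for all }E_j\in\mathcal E_j,
\]
and that $(Y_1\otimes\dots\otimes Y_{k-1})\bullet Y_k\ne0$. Then $F$ fails norm retrieval.
\end{itemize}
\end{proposition}

\begin{proof}
Put $G=\bigotimes_jG_{\sigma_j}$ and $P=\bigotimes_jP_{\sigma_j}$. By \eqref{eq:P} we must decide whether $P\in Q(G)$.

(a) Let $u,v$ have the same magnitudes for $G$, and put $X=uu^*-vv^*$. We need $\tr(XP)=0$. It suffices to show that $\tr\big(X(A_1\otimes\dots\otimes A_k)\big)=0$ whenever each $A_i$ is either $\widehat Y_i$ or $gg^*$ with $g\in G_{\sigma_i}$. If no $\widehat Y_i$ occurs, this is the hypothesis on $u,v$. We use induction on the largest $j$ with $A_j=\widehat Y_j$. Define $X'$ by
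\[
\tr(X'A)=\tr\big(X(A_1\otimes\dots\otimes A_{j-1}\otimes A\otimes A_{j+1}\otimes\dots\otimes A_k)\big)\quad\text{for all }A.
\]
Write each $A_i$, $i\ne j$, as a sum of $\rank A_i$ matrices $\pm ww^*$. This expresses $X'$ as a sum of at most $\prod_{i<j}(2\rank Y_i)$ matrices of the form $\pm V^*XV$, each of rank at most two. So $X'$ is self-adjoint and $\rank X'<2d(\sigma_j)$. By induction, $g^*X'g=0$ for all $g\in G_{\sigma_j}$. Lemma \ref{lem:depth} gives $\tr(X'\widehat Y_j)=0$, as required.

(b) Let $Y_j$ have size $m_j\times n_j$. Put $x=\sum_{i\le m_k}e_i\otimes e_i$ and $y=\sum_{i\le n_k}e_i\otimes e_i$, so that $x^T(A\otimes A')y=A\bullet A'$ for $m_k\times n_k$ matrices $A,A'$. Regard $x$ as an element of $\bigotimes_j(\F^{m_j}\oplus0)$ and $y$ as an element of $\bigotimes_j(0\oplus\F^{n_j})$.

Let $g=\bigotimes_jg_j\in G$. If some $g_j$ lies in one of the two summands, then $\ip xg$ or $\ip yg$ vanishes. Otherwise $g_j=(a_j,\zeta_jb_j)$ with $E_j=a_jb_j^T\in\mathcal E_j$ for all $j$, and
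\[
|\ip xg\ip yg|=|x^T(E_1\otimes\dots\otimes E_k)y|=0.
\]
So $x\perp_Gy$. However, $\ip{Px}y=\varepsilon^kx^T(Y_1\otimes\dots\otimes Y_k)y$ is real and nonzero.
\end{proof}

\subsection{Bipartite graphs}

Let $B$ be a finite simple bipartite graph whose two vertex classes index the rows and the columns of a matrix. A \emph{flow} on $B$ is a matrix that vanishes off the edges and has zero row and column sums. A closed walk $w$ defines a flow $[w]$: each step from row $i$ to column $j$ adds $1$ to the entry $(i,j)$, and each step in the opposite direction subtracts $1$. The flows of cycles span all flows. If $B$ is connected, every integer flow is the flow of a closed walk.

We use two sets of rank one matrices. The set $\mathcal C(B)$ consists of the flows $(e_i-e_{i'})(e_j-e_{j'})^T$ of the $4$-cycles of $B$. The set $\mathcal N(B)$ consists of the matrix units at the non-edges and all matrices $e_i\mathbf 1^T$ and $\mathbf 1e_j^T$, where $\mathbf 1$ is the vector of ones. A matrix annihilates $\mathcal N(B)$ exactly when it is a flow. In particular every element of $\mathcal C(B)$ annihilates $\mathcal N(B)$.

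\begin{theorem}\label{thm:mobius}
There are two finite norm retrieval frames for $\F^{15}$ whose tensor product fails norm retrieval. Their frame bounds can be taken arbitrarily close to $1$.
\end{theorem}

\begin{proof}
Let $B$ be the incidence graph whose rows are the points $1,\dots,6$ and whose columns are the nine triples
\[
126,\ 134,\ 145,\ 156,\ 235,\ 245,\ 246,\ 346,\ 356 .
\]
Together with $123$, these triples form the six-vertex triangulation of the real projective plane. Joining the centre of each triangle to its corners divides the projective plane into $15$ quadrilaterals, one for each pair of points. Remove the open disc formed by the three quadrilaterals around the centre of $123$. What remains is a M\"obius band with $1$-skeleton $B$. Its $12$ faces are exactly the $4$-cycles of $B$, and its boundary is the hexagon
\[
z=(1,\ 126,\ 2,\ 235,\ 3,\ 134,\ 1).
\]

Let $Y'$ have the entry $1$ at $(1,126)$ and $(5,356)$, the entry $-1$ at $(6,156)$ and $(3,235)$, and zeros elsewhere. Only the faces belonging to the pairs $16$, $56$ and $35$ meet these positions, and in each of them the two contributions cancel. So $Y'$ annihilates $\mathcal C(B)$, while $[z]\bullet Y'=2$. Put
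\[
\sigma=(\mathcal C(B),[z]),\qquad\sigma'=(\mathcal N(B),Y').
\]
By Proposition \ref{prop:crit}(b), $F_\sigma\otimes F_{\sigma'}$ fails norm retrieval. It remains to show that both depths are at least two.

If $xy^T$ is a nonzero flow, then the entries of $x$ sum to zero, as do those of $y$, and the supports of $x$ and $y$ span a complete bipartite subgraph of $B$. Thus $xy^T$ is a linear combination of elements of $\mathcal C(B)$, and $xy^T\bullet Y'=0$. Hence $d(\sigma')\ge2$.

Now let $xy^T$ annihilate $\mathcal C(B)$. Let $\Lambda$ be the complete bipartite graph whose classes are the set of values of $x$ and a disjoint copy of the set of values of $y$. The assignment $i\mapsto x_i$, $j\mapsto y_j$ is a graph homomorphism $B\to\Lambda$. On each face we have $(x_i-x_{i'})(y_j-y_{j'})=0$, so the boundary of the face is mapped into a tree. The homomorphism therefore extends continuously to the M\"obius band.

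The boundary of the band is freely homotopic to its core traversed twice. If the image of the core were not null-homotopic, its cyclically reduced form would have length at least $4$, and that of the image of $z$ would have length at least $8$. But $z$ has length $6$. So the image of $z$ is null-homotopic, and it crosses each edge of $\Lambda$ equally often in the two directions. The number $xy^T\bullet[z]$ is the signed sum of the products $x_iy_j$ along this walk, and so it is zero. Hence $d(\sigma)\ge2$.
\end{proof}

\section{Tensor Powers}

To postpone the failure, we need two systems whose depths are much larger than the ranks in Proposition \ref{prop:crit}(a), but to which part (b) applies after many factors. We begin with a variant of the usual greedy bound for the rank of a matrix completion; compare \cite{BBS}.

\begin{lemma}\label{lem:complete}
Let $t\ge1$, and let some entries of a real matrix be prescribed. List its rows and columns in one sequence. Suppose that all prescribed entries within some initial segment of the sequence are zero, and that each later row or column shares at most $t$ prescribed entries with its predecessors. Then the matrix has a completion of rank at most $2t$.
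\end{lemma}

\begin{proof}
We assign vectors of $\R^{2t}$ to the rows and columns so that the prescribed entries are the corresponding dot products. We keep every set of at most $t$ row vectors independent, and likewise for columns. For the initial segment, take row vectors in general position in $\R^t\oplus0$ and column vectors in general position in $0\oplus\R^t$. The vector of a later row must solve at most $t$ independent linear equations. The solutions form an affine space of dimension at least $t$. This space is not covered by the finitely many spans of at most $t-1$ earlier row vectors, so there is a suitable choice. Later columns are treated in the same way.
\end{proof}

The following proposition contains the main construction. Its point is that the depth of $\sigma'$ grows like $L^N$, with $L$ arbitrary, while the rank of $Y'$ grows at most like $9^N$.

\begin{proposition}\label{prop:main}
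For all integers $L\ge2$, $\Delta\ge3$ and $N\ge1$ there are systems $\sigma=(\mathcal E,Y)$ and $\sigma'=(\mathcal E',Y')$ with
\[
\rank Y\le3L,\qquad d(\sigma)\ge\frac\Delta4-1,\qquad\rank Y'\le9^N2^\Delta,\qquad d(\sigma')\ge L^N,
\]
such that $F_\sigma^{\otimes N}\otimes F_{\sigma'}$ fails norm retrieval.
\end{proposition}

\begin{proof}
Put $q=2^\Delta$ and $D=5L^N$.

\smallskip
\emph{Step 1: a labelled graph.}
Regular graphs of any given degree and arbitrarily large girth exist by \cite{ES}. Passing to a component of the bipartite double cover, we obtain a finite connected $\Delta$-regular bipartite graph $\Gamma$ of girth greater than $D$. If $\Gamma$ has $\nu$ vertices, it has $\Delta\nu/2$ edges. The complex matrices of rank less than $\Delta/2$ on its rows and columns depend polynomially on fewer than $\Delta\nu/2$ parameters. So their restrictions to the edges lie in the zero set of a nonzero polynomial. Choose an integer matrix $c$ whose restriction is outside this set. Then
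\begin{equation}\label{eq:c}
\rank X\ge\Delta/2\quad\text{for every complex $X$ that equals $c$ on the edges of }\Gamma .
\end{equation}
Give the columns of $\Gamma$ the vectors $y_j=(1,t_j,\dots,t_j^{\Delta-1})$, with distinct real $t_j$. By interpolation there are $x_i\in\R^\Delta$ with $x_i^Ty_j=c_{ij}$ on every edge $ij$.

We also need the standard Clifford matrices. Define a linear map $\gamma$ from $\R^\Delta$ to the real $q\times q$ matrices by
\[
\gamma(e_s)=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(s-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(\Delta-s)} .
\]
Then $\gamma(x)\gamma(y)+\gamma(y)\gamma(x)=2(x^Ty)I_q$.

Take disjoint copies of $\Gamma$, of the graph $\Gamma^T$ obtained from it by exchanging the roles of rows and columns, and of an oriented cycle $z$ of length $6L$. Join each of $\Gamma$ and $\Gamma^T$ to $z$ by one edge between a row and a column. Call the resulting connected bipartite graph $B_0$.

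We label its edges by $q\times q$ matrices $\omega_{ij}$. The edge $ij$ of $\Gamma$ gets $\gamma(x_i)\gamma(y_j)$, and its copy in $\Gamma^T$ gets $\gamma(y_j)\gamma(x_i)$. One edge of $z$ that runs from a row to a column gets $I_q$. All other edges get $0$. We also view $\omega$ as a function on directed edges, equal to $\omega_{ij}$ from row to column and to $-\omega_{ij}$ from column to row. For a flow $U$ put $\omega(U)=\sum U_{ij}\omega_{ij}$. Then $\omega([z])=I_q$.

Let $U$ be the flow of a cycle of $\Gamma$, and let $U^T$ be the transposed flow on $\Gamma^T$. The Clifford relation gives $\omega(U+U^T)=2(c\bullet U)I_q$. Choose a closed walk $w_U$ in $B_0$ with
\begin{equation}\label{eq:w}
[w_U]=U+U^T-2(c\bullet U)[z].
\end{equation}
Then $\omega([w_U])=0$.

\smallskip
\emph{Step 2: filling the walks.}
For each $U$ write $w_U=(v_t)_{t\in\Z/2\ell}$, where $2\ell\ge4$, and make the following attachment. Add new vertices $(t,h)$ for $t\in\Z/2\ell$ and $1\le h\le D$, and put $(t,0)=v_t$. For $h\ge1$ join $(t,h)$ to $(t+1,h)$ and to $(t,h-1)$. Add one more vertex, the \emph{apex}, and join it to $(t,D)$ for every even $t$. We call the graph induced on these new vertices a \emph{cap}.

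Let $B$ be the graph obtained after all attachments. It is bipartite. Each attachment is a disc divided into quadrilaterals, so $[w_U]$ is a sum of elements of $\mathcal C(B)$.

Let $B^\circ$ be $B$ without the apexes. Define $\pi:B^\circ\to B_0$ to be the identity on $B_0$, with $\pi(t,h)=v_t$. Extend $\omega$ to the directed edges of $B^\circ$ by pulling back along $\pi$, with value $0$ on the edges that $\pi$ collapses. Since $\omega([w_U])=0$, the function
\[
f(t,h)=\sum_{0\le s<t}\omega(v_s\to v_{s+1}),\qquad f(\text{apex})=0,
\]
is well defined on the cap. On the edges of the cap that lie in $B^\circ$ we have $\omega(v\to v')=f(v')-f(v)$. Define $\omega$ on the edges at the apex by the same formula. Then $\omega$ vanishes on every flow supported in a cap.

\smallskip
\emph{Step 3: the first system.}
Put $\sigma=(\mathcal C(B),[z])$. The matrix $Y=[z]$ has $3L$ nonzero rows. Suppose that $X$ annihilates $\mathcal C(B)$ and that $\lambda=X\bullet[z]\ne0$. Let $X_1$ and $X_2$ be the submatrices of $X$ that belong to $\Gamma$ and $\Gamma^T$. Since $X\bullet[w_U]=0$, formula \eqref{eq:w} shows that $X_1+X_2^T-2\lambda c$ annihilates all flows on $\Gamma$. Its entries on the edges of $\Gamma$ therefore have the form $\alpha_i+\beta_j$. By \eqref{eq:c}, $2\rank X+2\ge\Delta/2$. Thus $d(\sigma)\ge\Delta/4-1$.

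\smallskip
\emph{Step 4: the second system.}
We first find a real block matrix $M=(M_{ij})$ of rank at most $9q$ with $M_{ij}=\omega_{ij}$ on every edge of $B$. On $\Gamma\cup\Gamma^T$, each label is a $q\times q$ matrix depending on the row times a $q\times q$ matrix depending on the column. So these labels agree with a block matrix $M_0$ of rank at most $q$.

List the vertices of $\Gamma\cup\Gamma^T$ first, then those of $z$, then the apexes, and then the vertices $(t,h)$ by increasing $h$. Every vertex outside $\Gamma\cup\Gamma^T$ has at most four earlier neighbours. By Lemma \ref{lem:complete} with $t=4q$, the blocks $\omega_{ij}-(M_0)_{ij}$, prescribed on the edges, have a completion of rank at most $8q$. Adding $M_0$ gives $M$.

Next we define real matrices $Y_s$ with $\rank Y_s\le9^sq$. Let $Y_0$ be the $1\times1$ matrix $1$. Given $Y_{s-1}$, write
\[
Y_{s-1}=\sum_{\alpha=1}^{9^{s-1}}\xi_\alpha\eta_\alpha ,
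\]
where each $\xi_\alpha$ has $q$ columns and each $\eta_\alpha$ has $q$ rows. Let $Y_s$ be the block matrix, indexed by the rows and columns of $B$, with blocks $\sum_\alpha\xi_\alpha M_{ij}\eta_\alpha$. It is a sum of $9^{s-1}$ matrices of rank at most $\rank M$, so $\rank Y_s\le 9^sq$. Since $\omega([z])=I_q$,
\[
[z]^{\otimes s}\bullet Y_s=[z]^{\otimes(s-1)}\bullet Y_{s-1}=\dots=1 .
\]

Let $\mathcal E'$ consist of all Kronecker products of $N$ matrices in which one factor, in any position, belongs to $\mathcal N(B)$ and the others are matrix units. If $\mathcal Z$ is the space of complex flows on $B$, then the annihilator of $\mathcal E'$ is $\mathcal Z^{\otimes N}$. This space contains all products of $N$ elements of $\mathcal C(B)$. Put $Y'=Y_N$ and $\sigma'=(\mathcal E',Y')$. By Proposition \ref{prop:crit}(b), $F_\sigma^{\otimes N}\otimes F_{\sigma'}$ fails norm retrieval. It remains to bound $d(\sigma')$.

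\smallskip
\emph{Step 5: block flows of small rank.}
Let $X=(X_{ij})$ be a complex block matrix with blocks of a common size. Assume that the blocks vanish off the edges of $B$, that all block row sums and block column sums vanish, and that $\rank X<L^N$. We claim that there is a linear combination $W$ of the blocks such that
\begin{equation}\label{eq:W}
\sum_{i,j}X_{ij}\otimes\omega_{ij}=W\otimes I_q,\qquad L\rank W\le\rank X .
\end{equation}

Let $\Sigma$ be the graph formed by the edges with $X_{ij}\neq0$. The matrix $X$ splits as a direct sum over the components of $\Sigma$, and the ranks add. So we may assume that $\Sigma$ is connected. A shortest path in $\Sigma$ with $2\rho$ vertices gives a block triangular submatrix of $X$ with $\rho$ nonzero diagonal blocks, so $\rho\le\rank X$. Hence $\Sigma$ has diameter at most $2\rank X<2L^N$.

Each apex is at distance $D+1$ from $B_0$. If $\Sigma$ contains an apex, it therefore lies in one cap. Then the sum in \eqref{eq:W} vanishes by Step 2, and we take $W=0$.

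Suppose now that $\Sigma\subseteq B^\circ$. Number the vertices of $z$ in order by $\Z/6L$. Let $\theta:B^\circ\to\Z/6L$ be $\pi$ followed by the map that collapses $\Gamma$ and $\Gamma^T$ to the vertices of $z$ to which they are joined. Along each edge, $\theta$ changes by $0$ or $\pm1$. For $t\in\Z/6L$ put
\[
W_t=\sum_{\theta(i)=t,\ \theta(j)=t+1}X_{ij}\ -\sum_{\theta(i)=t+1,\ \theta(j)=t}X_{ij}.
\]

Consider a cycle $w$ in $B^\circ$ of length at most $D$. The flow $[\pi(w)]$ vanishes on the two joining edges, because they are bridges. It vanishes on $\Gamma$ and $\Gamma^T$, because a nonzero flow there uses more than $D$ edges. So $[\pi(w)]=\kappa[z]$ for an integer $\kappa$. It follows that $\omega([w])=\kappa I_q$ and that, for every $t$, the net number of steps of $\theta(w)$ from $t$ to $t+1$ equals $\kappa$.

Taking the same entry from every block of $X$ gives a scalar flow on $\Sigma$. It is a combination of the fundamental cycles of a breadth-first spanning tree of $\Sigma$, and these have length at most $4L^N+1\le D$. By linearity, $W=W_t$ is independent of $t$ and satisfies the identity in \eqref{eq:W}.

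Let $X^{(t)}$ be the submatrix of $X$ on the rows and columns where $\theta\in\{t,t+1\}$. Each of the two sums defining $W_t$ has the form $VX^{(t)}V'$, so $\rank W\le2\rank X^{(t)}$. For the $2L$ values $t=0,3,\dots,6L-3$, the corresponding vertex sets are disjoint and no edge joins two of them. Thus the direct sum of these matrices $X^{(t)}$ is a submatrix of $X$, and $\rank X\ge L\rank W$. This proves \eqref{eq:W}.

\smallskip
\emph{Step 6: the depth of $\sigma'$.}
We show by induction on $s\le N$ that $X\bullet Y_s=0$ for all $X\in\mathcal Z^{\otimes s}$ with $\rank X<L^s$. For $s=0$ we have $X=0$. For $s\ge1$, view $X$ as a block matrix with respect to the first tensor factor. Its blocks lie in $\mathcal Z^{\otimes(s-1)}$, and Step 5 gives $W\in\mathcal Z^{\otimes(s-1)}$ with $\rank W<L^{s-1}$. The expression $A\bullet(\xi_\alpha A'\eta_\alpha)$ is bilinear in $(A,A')$. Therefore \eqref{eq:W} and the induction hypothesis give
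\[
X\bullet Y_s=\sum_\alpha\sum_{i,j}X_{ij}\bullet(\xi_\alpha\omega_{ij}\eta_\alpha)=\sum_\alpha W\bullet(\xi_\alpha\eta_\alpha)=W\bullet Y_{s-1}=0 .
\]
The case $s=N$ says that $d(\sigma')\ge L^N$.
\end{proof}

By Lemma \ref{lem:basic}(b), the exponents $j$ for which $F^{\otimes j}$ does norm retrieval form an initial segment of the positive integers. We can now show that this segment may end anywhere.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $0<\delta<1$. There is a finite frame $F$ over $\F$, with frame bounds $1-\delta$ and $1+\delta$, such that $F^{\otimes j}$ does norm retrieval if and only if $j\le k$.
\end{theorem}

\begin{proof}
Put $r=k^2$ and $L=9^r$. Choose $\Delta$, and then $N$, so that
\[
\frac\Delta4-1>(6L)^{r-1},\qquad 9^N>(12L\,2^\Delta)^{r-1}.
\]
Let $\sigma$ and $\sigma'$ be given by Proposition \ref{prop:main}. Then $d(\sigma)>(2\rank Y)^{r-1}$ and
\[
(2\rank Y)^{r-1}(2\rank Y')^{r-1}\le(12L\,2^\Delta)^{r-1}9^{N(r-1)}<9^{Nr}\le d(\sigma').
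\]
By Proposition \ref{prop:crit}(a), the frame $F_\sigma^{\otimes a}\otimes F_{\sigma'}^{\otimes(r-a)}$ does norm retrieval for $0\le a\le r$.

Put $\Phi=F_\sigma\oplus F_{\sigma'}$. Up to the order of the tensor factors, $\Phi^{\otimes r}$ is a direct sum of these frames, so it does norm retrieval by Lemma \ref{lem:basic}(a). On the other hand, $\Phi^{\otimes(N+1)}$ has the direct summand $F_\sigma^{\otimes N}\otimes F_{\sigma'}$, so it fails. Hence there is $m$ with $k^2\le m\le N$ such that $\Phi^{\otimes j}$ does norm retrieval exactly when $j\le m$.

Let $s=\lfloor m/k\rfloor$. Then $s\ge k$, and so $sk\le m<sk+k\le s(k+1)$. Thus the powers of $F=\Phi^{\otimes s}$ behave as required. Since $s\le N$, and $N$ does not depend on $\varepsilon$, the frame bounds hold once $\varepsilon$ is small enough.
\end{proof}

The same construction shows that the dimension $2n$ in Theorem \ref{thm:univ}(b) cannot be replaced by a constant.

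\begin{corollary}
For every $p\ge1$ there is a finite frame $F$ that is not universal, although $F\otimes G$ does norm retrieval for every norm retrieval continuous frame $G$ of a space of dimension at most $p$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:main} with $L=2$, $N=1$ and $\Delta>4(p+1)$, and put $F=F_\sigma$. The frame $F_{\sigma'}$ does norm retrieval and $F\otimes F_{\sigma'}$ does not, so $F$ is not universal.

Let $G$ be as in the statement, and let $\{e_l\}$ be an orthonormal basis of its space. Suppose that $u,v$ have the same magnitudes for $G_\sigma\otimes G$. Then $\|u_g\|=\|v_g\|$ for all $g\in G_\sigma$. So the matrix
\[
X=\sum_l\big(u^{e_l}(u^{e_l})^*-v^{e_l}(v^{e_l})^*\big)
\]
satisfies $g^*Xg=0$ for these $g$, and $\rank X\le2p<2d(\sigma)$. Lemma \ref{lem:depth} gives $\tr(XP_\sigma)=0$, that is, $\ip{(P_\sigma\otimes I)u}u=\ip{(P_\sigma\otimes I)v}v$. Now apply \eqref{eq:P}.
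\end{proof}

\begin{remark}
The examples are not tied to finite dimensions or to atomic measures. Let $F$ be as in Theorem \ref{thm:main}, and take its direct sum with an orthonormal basis of $\ell^2$. The result is an infinite dimensional near-Riesz basis in the sense of \cite{FKAE}. Its $j$-th power is a direct sum of an orthonormal basis and copies of $F,\dots,F^{\otimes j}$, so it again does norm retrieval exactly when $j\le k$. Repeating each frame vector along an interval of length one gives a continuous frame with the same property for Lebesgue measure.
\end{remark}

\begin{remark}
We have not tried to minimize dimensions, and those in Theorem \ref{thm:main} are very large. We do not know the least dimension of a norm retrieval frame that is not universal, nor the right form of Theorem \ref{thm:univ} when $H$ is infinite dimensional.
\end{remark}

\end{document}
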